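# Split cut separation is W[1]-hard in the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprara and Letchford proved that the separation problem for split cuts is strongly NP-complete. Bhardwaj and Narayanan recently showed that it is polynomially solvable in every fixed dimension. We study how the running time must depend on the number $n$ of variables.

We prove that separation is W[1]-hard with parameter $n$, even for pure 0-1 programs with data written in unary, for which it is W[1]-complete. Hence, unless FPT = W[1], it has no $f(n)L^{O(1)}$ algorithm, where $L$ is the input length. The 0-1 program itself can be solved in time $2^nL^{O(1)}$.

The reduction also maps Subset Sum with $M$ numbers of $O(M)$ bits, in polynomial time, to separation with only $O(M/\log M)$ binary variables and data bounded by a polynomial in $n$. For such data, enumeration takes time $n^{O(n)}$. This is optimal, up to the constant in the exponent, unless those Subset Sum instances can be solved in time $2^{o(M)}$. Under a similar assumption on exact covers, the same holds for systems with entries $0,\pm1$ in non-negative integer variables. All the hardness results also apply to deciding whether the split closure is empty.

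**Key words.** cutting planes – split cuts – separation – parameterized complexity

## 1. Introduction

The *split cuts* of Cook, Kannan & Schrijver [10] contain many of the cutting planes used in integer programming, among them Chvátal-Gomory (CG) cuts, $\{0,\frac12\}$-cuts, lift-and-project cuts and MIR-inequalities (see [11]). Their *separation problem* asks whether a given point of an LP relaxation violates a split cut.

Caprara & Letchford [8] showed that this problem is strongly NP-complete for pure integer linear programs (ILPs) in non-negative variables. Lee [19] proved NP-hardness for polytopes in the unit cube, even for deciding whether any point satisfies all split cuts. In the other direction, Bhardwaj & Narayanan [6] gave an algorithm that is polynomial when the total number of variables is fixed.

These results leave open the possibility that split cuts can be separated in time $f(n)L^{O(1)}$, or even $2^{O(n)}L^{O(1)}$. The first bound is attained for integer programming and for CG separation, and the second is trivial for 0-1 programming.

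We give a reduction from a vector sum problem with $k$ lists to split cut separation with $O(k)$ binary variables and small data (Theorem 1). It implies the theorem of [8] and strengthens it as follows.

* For 0-1 ILPs with unary data, separation is W[1]-complete with parameter $n$ (Corollary 1).
* An $f(n)L^{o(n)}$ algorithm for these instances would solve $k$-SUM, on lists of $N$ integers of absolute value below $N^k$, in time $f'(k)N^{o(k)}$ (Corollary 2).
* An $L^{o(n)}$ algorithm for these instances, and in particular an $n^{o(n)}L^{O(1)}$ algorithm, would solve Subset Sum with $M$ numbers of $O(M)$ bits in time $2^{o(M)}$ (Corollary 3).
* An $L^{o(n)}$ algorithm for systems with entries $0,\pm1$ in non-negative integer variables would decide in time $2^{o(M)}$ whether $M$ elements have an exact cover, given polynomially many sets of a common size close to $\log M$ (Theorem 2).

All four statements are unconditional. The conclusions about $k$-SUM and Subset Sum would contradict the Exponential Time Hypothesis [17, 25]. We do not assume that hypothesis, since a refutation of it has recently been claimed (as reported in [13, Appendix B]). We know of no algorithm that achieves any of the three conclusions.

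Section 2 collects three lemmas on split cuts. Section 3 reviews the known upper bounds and proves the main theorem. Section 4 treats systems with entries $0,\pm1$, and Section 5 concludes.

Throughout, $P=\{x\in\mathbb R^n: Ax\le b\}$ is a polytope and all variables are integer-constrained. The system is integral, has $m$ rows, and has entries of absolute value at most $\Delta\ge1$. In a *0-1 ILP* it includes the bounds $0\le x\le 1$. The data are *unary* if $A$, $b$ and the numerators and denominators of the given point $x^*$ are written in unary. Unit vectors are denoted by $e_j$, and logarithms are to base 2.

## 2. Split cuts, chords and changes of variables

For $c\in\mathbb Z^n$ and $d\in\mathbb Z$, put
$$P^L=\{x\in P: cx\le d\},\qquad P^R=\{x\in P: cx\ge d+1\},\qquad P(c,d)=\operatorname{conv}(P^L\cup P^R).$$
A *split cut* is an inequality valid for some $P(c,d)$. The *split closure* $P'$ is the intersection of all these sets. We allow $c=0$, which gives $P$ itself. *Separation* asks whether a given $x^*\in P$ lies outside $P'$, and *emptiness* asks whether $P'=\emptyset$.

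A point $x^*\in P$ can lie outside $P(c,d)$ only if $0<cx^*-d<1$. The first two lemmas are standard.

**Lemma 1.** *Let $x^*\in P$ and $t=cx^*-d\in(0,1)$. Then $x^*\in P(c,d)$ if and only if some vector $r$ satisfies*
$$cr\ge1,\qquad x^*-tr\in P,\qquad x^*+(1-t)r\in P.$$
*In particular, if $x^*\pm r\in P$ and $|cr|\ge1$, then $x^*\in P(c,d)$ for every $d$.*

*Proof.* The two displayed points lie in $P^L$ and $P^R$, and $x^*$ lies between them. Conversely, a segment from $P^L$ to $P^R$ through $x^*$ meets both hyperplanes $cx=d$ and $cx=d+1$. Take for $r$ the difference of the two intersection points. □

**Lemma 2.** *Let $Q$ be a polytope and $\varphi$ an affine map with $\varphi(Q)\subseteq P$. If $c\varphi(q)=\bar cq+c_0$ with $\bar c$ and $c_0$ integral, then $\varphi(Q')\subseteq P(c,d)$. In particular, if $\varphi$ has integer coefficients and constant terms, then $\varphi(Q')\subseteq P'$.*

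*Proof.* The map $\varphi$ sends $Q(\bar c,d-c_0)$ into $P(c,d)$. □

The next lemma lets us pass from a box of constant size to the unit cube.

**Lemma 3.** *Let $Q\subseteq[-9,9]^{n_0}$ be a polytope and let $q^*\in Q\cap[-1,1]^{n_0}$. Divide $n=30n_0$ coordinates into blocks $B_1,\dots,B_{n_0}$ of size 30, and define*
$$\psi(x)_l=\sum_{j\in B_l}x_j-15,\qquad P=\{x\in[0,1]^n:\psi(x)\in Q\},\qquad x_j^*=\frac12+\frac{q^*_l}{30}\quad(j\in B_l).$$
*Then $x^*\in P$ and $\psi(P')\subseteq Q'$. Moreover, $q^*\in Q'$ implies $x^*\in P'$.*

*Proof.* We have $\psi(x^*)=q^*$, and the inclusion follows from Lemma 2. Suppose that $q^*\in Q'$, and fix $(c,d)$.

Assume first that some block contains four disjoint pairs $(j,j')$ with $c_j>c_{j'}$. Let $r$ be the sum of the four vectors $(e_j-e_{j'})/4$. Then $x^*\pm r\in P$ and $cr\ge1$, so Lemma 1 applies.

Otherwise, a maximal family of such pairs has at most three members in each block. We can therefore mark six coordinates per block so that $c$ is constant on the other 24. Let $\sigma$ be a 0-1 assignment to the marked coordinates, with sum $\sigma(B_l)$ in block $l$. Define $\varphi_\sigma(q)$ to agree with $\sigma$ on the marked coordinates and to equal
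$$\bigl(q_l+15-\sigma(B_l)\bigr)/24$$
on the unmarked coordinates of $B_l$.

For $q\in Q$ these values lie in $[0,1]$ and $\psi(\varphi_\sigma(q))=q$, so $\varphi_\sigma(Q)\subseteq P$. The function $c\varphi_\sigma(q)$ has integer coefficients and constant term. Lemma 2 gives $\varphi_\sigma(q^*)\in P(c,d)$. If $\sigma$ is chosen at random with $\mathbb E\sigma_j=x_j^*$, then $\mathbb E\varphi_\sigma(q^*)=x^*$. Hence $x^*\in P(c,d)$. □

## 3. Separation

### 3.1. Known results and upper bounds

Separation is strongly NP-complete for $\{0,\frac12\}$-cuts [7, 21], for CG cuts [14] and for the balanced split cuts of [8]. All three problems are nevertheless fixed-parameter tractable in $n$. The first is a shortest path problem on the $2^{n+1}$ parity vectors of $(A,b)$. The other two are mixed-integer linear programs whose only integer variables are $c$ and $d$. Lenstra's algorithm [20] applies to them, and the recent preprint [27] gives time $2^{O(n)}L^{O(1)}$.

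In the hard instances of [8], a split cut is violated only if a $\{0,\frac12\}$-cut is violated. Those instances can therefore be solved in time $2^nL^{O(1)}$, and we need a different construction.

The algorithm of [6, Theorem 1.6] reduces split cut separation to integer quadratic programming and then uses the method of Ari & Hildebrand [3]. Integer quadratic programming is W[1]-hard in the number of variables [16]. This does not imply hardness of separation, because the reduction goes in the opposite direction.

We record the upper bounds against which our results should be measured. The bound on $(c,d)$ below follows known arguments; see [8, Lemma 1] and [2, 12].

**Proposition 1.** *The closure $P'$ is the intersection of the sets $P(c,d)$ with $\|(c,d)\|_\infty\le n\Delta$. Separation and emptiness can be solved in time $(2n\Delta)^{O(n)}L^{O(1)}$. Separation is in NP and, for unary data, in W[1] with parameter $n$.*

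*Proof.* Let $x^*\in P$, $s=b-Ax^*$ and $t=cx^*-d\in(0,1)$. By Lemma 1, $x^*\notin P(c,d)$ exactly when
$$\max\{cr: -s/t\le Ar\le s/(1-t)\}<1.$$
By LP duality, this holds exactly when some $\mu\in\mathbb R^m$ satisfies
$$\mu A=c,\qquad tU+(1-t)V<t(1-t),\qquad\text{where } U=\mu^+s,\quad V=\mu^-s. \tag{1}$$
Here $\mu^+$ and $\mu^-$ are the positive and negative parts of $\mu$. A basic solution has at most $n$ non-zero entries.

Put $t'=\mu b-d=t+U-V$. Then
$$t(1-t)-tU-(1-t)V=t'(1-t')-(1-t')U-t'V. \tag{2}$$
Suppose this quantity is positive. If $t\in(0,1)$, then $U<1-t$ and $V<t$, so $t'\in(0,1)$. In the same way, $t'\in(0,1)$ implies $t\in(0,1)$.

Let $\kappa$ be $\mu$ rounded towards zero, and replace $(\mu,c,d)$ by $(\mu-\kappa,\,c-\kappa A,\,d-\kappa b)$. This keeps $t'$ fixed and does not increase $U$ or $V$. By (2), condition (1) holds for the new triple, with a new $t\in(0,1)$. Now all $|\mu_i|<1$, so $\|(c,d)\|_\infty\le n\Delta$.

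Separation thus needs one LP for each of $(2n\Delta+1)^{n+1}$ disjunctions, and the disjunction is an NP certificate. Emptiness is a single LP that combines the extended formulations [4] of the sets $P(c,d)$.

For the last assertion we use the following characterization [9]. A problem is in W[1] if it is decided by a nondeterministic RAM whose time, addresses and register contents are at most $f(n)L^{O(1)}$, and which guesses only during its last $g(n)$ steps, for computable $f$ and $g$. Our machine first tabulates arithmetic on base-$L$ digits. It then guesses $c$, $d$, and the support and signs of $\mu$. What remains of (1) is a system of $O(n)$ linear constraints in at most $n$ unknowns, whose coefficients have $O(n)$ digits in base $L$. Fourier-Motzkin elimination decides it in a number of steps bounded in terms of $n$ alone. □

### 3.2. Hardness of separation

We reduce from the following problem.

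**Vector Sum** with parameters $k,N\ge2$. Given $k$ lists $(v_{i,1},\dots,v_{i,N})$, $i=1,\dots,k$, of vectors in $\{-N,\dots,N\}^k$, decide whether one can choose a vector from each list so that their sum is zero.

An instance with shorter lists, fewer lists or fewer coordinates can be padded to this form with repetitions and zeros.

Let $p_1<\dots<p_k$ be the first $k$ primes greater than $3N+1$. By Chebyshev's bound, $p_k=(kN)^{O(1)}$. Put
$$\Pi=p_1\cdots p_k,\qquad \varepsilon=\frac1{100k^3p_k}.$$

Condition (1) is convex once $t$ is fixed. We must therefore encode all $k$ choices in this single number, and the next lemma prepares for that. Its recursion is a many-piece version of the sawtooth expansion of the square function [5, 26]. The use of a single concave square to obtain hardness goes back to Pardalos & Vavasis [24].

**Lemma 4.** *From a Vector Sum instance one can compute, in time $(kN)^{O(1)}$, a set $H$ of $4kN$ indices and data $\alpha_h,\beta_h\in\mathbb Q$, $\gamma_h\in\mathbb Q^{4k}$ for $h\in H$, such that*
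$$|\alpha_h|,\ |\beta_h|,\ \|\gamma_h\|_1\le 1/100.$$
*For each $h$ the data have a common denominator of size $(kN)^{O(1)}$, and the following hold.*

*(i) If the answer is yes, there are $\zeta\in(0,1)$ with $\Pi\zeta\in\mathbb Z$ and a probability vector $\lambda$ on $H$ such that*
$$\sum_h\lambda_h\gamma_h=0,\qquad\sum_h\lambda_h\alpha_h=\varepsilon\zeta,\qquad\sum_h\lambda_h\beta_h<(\varepsilon\zeta)^2.$$

*(ii) If the answer is no, then for every $\theta\in\mathbb R$ there is $w\in[-1,1]^{4k}$ such that*
$$\theta^2-2\alpha_h\theta+\beta_h+\gamma_hw\ge0\qquad(h\in H). \tag{3}$$

*Proof.* Let $\Omega=\{1,\dots,N\}\times\{0,1\}^2$. For $\omega=(a,\delta_1,\delta_2)\in\Omega$ and $i=1,\dots,k$, define
$$Z_i=\frac{3a+\delta_1}{p_i},\qquad Y_i=Z_i-Z_i^2+\frac{\delta_2}{p_i^2}.$$
Both lie in $[0,1]$. Consider $k$ probability distributions on $\Omega$, with expectations $\mathbb E_1,\dots,\mathbb E_k$. Put
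$$z_i=\mathbb E_iZ_i,\quad y_i=\mathbb E_iY_i,\quad z_{k+1}=0,\quad y_{k+1}=\frac1{2N},\quad D_i=z_i-z_i^2-y_i.$$
Define $\rho\in\mathbb R^{3k}$ by
$$\rho_i=\mathbb E_i\delta_1-z_{i+1},\qquad\rho_{k+i}=\mathbb E_i\delta_2-y_{i+1}\qquad(i=1,\dots,k),$$
and let its last $k$ entries be $\bar v=\sum_i\mathbb E_iv_{i,a}$.

We can write $\rho=\sum_i\mathbb E_ig_i$, where the vector $g_i(\omega)\in[-N,N]^{3k}$ has the following entries and is zero elsewhere:

* $\delta_1$ in position $i$;
* $\delta_2$ in position $k+i$, reduced by $1/(2N)$ if $i=k$;
* $-Z_i$ in position $i-1$ and $-Y_i$ in position $k+i-1$, if $i>1$;
* $v_{i,a}$ in the last $k$ positions.

Let $H=\{1,\dots,k\}\times\Omega$. For $h=(i,\omega)$, put
$$(\hat\alpha_h,\hat\beta_h)=\begin{cases}\bigl(kZ_1,\ k(Z_1-Y_1)\bigr)&\text{if } i=1,\\(0,0)&\text{if } i>1,\end{cases}\qquad \hat\gamma_h=\bigl(kg_i(\omega),\ e_i-e_{i+1}\bigr),$$
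where $e_i\in\mathbb R^k$ and $e_{k+1}=e_1$. With $W=12k^3N$, the output is
$$\alpha_h=\varepsilon\hat\alpha_h,\qquad\beta_h=\varepsilon^2\hat\beta_h,\qquad\gamma_h=\varepsilon^2W\hat\gamma_h.$$
Since $0\le\hat\alpha_h\le k$, $|\hat\beta_h|\le k$ and $\|\hat\gamma_h\|_1\le4k^2N$, the bounds of $1/100$ hold. A common denominator is $2Np_i^2\varepsilon^{-2}$.

*A recursion for $D_i$.* The definitions give
$$p_i^2D_i=\operatorname{Var}_i(3a+\delta_1)-\mathbb E_i\delta_2. \tag{4}$$
Take two independent samples from the $i$th distribution, marking the second with primes, and let $\sigma_i=\Pr(a\ne a')$. If $a=a'$, then $(3a+\delta_1-3a'-\delta_1')^2$ equals $(\delta_1-\delta_1')^2$. If $a\ne a'$, it is at least $4\ge(\delta_1-\delta_1')^2+2$. Taking half the expectation gives
$$\operatorname{Var}_i(3a+\delta_1)\ge(\mathbb E_i\delta_1)(1-\mathbb E_i\delta_1)+\sigma_i.$$
The function $z-z^2$ is 1-Lipschitz on $[0,1]$, so
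$$p_i^2D_i\ge D_{i+1}+\sigma_i-|\rho_i|-|\rho_{k+i}|. \tag{5}$$

*Proof of (i).* Suppose that $\sum_iv_{i,a_i}=0$. Define the distributions in the order $i=k,\dots,1$. Let $a=a_i$ with probability one, and let $\delta_1$ and $\delta_2$ have means $z_{i+1}$ and $y_{i+1}$. Then $\rho=0$, and (4) becomes $p_i^2D_i=D_{i+1}$. Hence $D_1=-1/(2N\Pi^2)<0$.

Also $z_i=(3a_i+z_{i+1})/p_i$, so $\zeta=z_1$ is a multiple of $1/\Pi$ in $(0,1)$. Let $\lambda$ choose $i$ uniformly and then draw $\omega$ from the $i$th distribution. The $\lambda$-averages of $\hat\gamma_h$, $\hat\alpha_h$ and $\hat\beta_h$ are $0$, $\zeta$ and $z_1-y_1=\zeta^2+D_1$. This proves (i).

*Proof of (ii).* Consider arbitrary distributions, and let $a_i$ be a most likely value of $a$ under the $i$th one. Then $\Pr_i(a\ne a_i)\le\sigma_i$. As the answer is no,
$$1\le\Bigl\|\sum_iv_{i,a_i}\Bigr\|_\infty\le\|\bar v\|_1+2N\sum_i\sigma_i.$$
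Iterating (5) and then using this inequality, we obtain
$$D_1\ge\frac1{\Pi^2}\Bigl(\sum_i\sigma_i-\frac1{2N}\Bigr)-\sum_{l=1}^{2k}|\rho_l|\ge-\|\rho\|_1. \tag{6}$$

Put $\zeta=\theta/\varepsilon$, and assume first that $\zeta\in[0,k]$. Since $-z_1^2\le\zeta^2-2\zeta z_1$, inequality (6) implies that all choices of distributions satisfy
$$\max_{w'\in[-1,1]^{3k}}\Bigl\{\zeta^2+\mathbb E_1(Z_1-Y_1-2\zeta Z_1)+w'\sum_i\mathbb E_ig_i\Bigr\}\ge0.$$
The expression in braces is affine in $w'$, and affine in the tuple of distributions. By the minimax theorem, a single $w'$ works for all distributions. For this $w'$, define
$$T_1=\min_\omega\,(Z_1-Y_1-2\zeta Z_1+w'g_1),\qquad T_i=\min_\omega\,w'g_i\quad(i>1),\qquad T=\sum_iT_i.$$
Then $\zeta^2+T\ge0$ and $|T_i|\le6kN$.

The numbers $kT_i-T$ sum to zero. Their partial sums therefore give $w''\in[-W,W]^k$ with $w''_{i+1}-w''_i=kT_i-T$ for all $i$, cyclically. For each $h=(i,\omega)$,
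$$\zeta^2-2\hat\alpha_h\zeta+\hat\beta_h+\hat\gamma_h(w',w'')\ \ge\ \zeta^2+kT_i+w_i''-w_{i+1}''\ =\ \zeta^2+T\ \ge\ 0.$$
Multiplying by $\varepsilon^2$ gives (3) with $w=(w',w'')/W$.

If $\zeta\notin[0,k]$, use the vector $w$ of the nearest endpoint. This works because $\hat\alpha_h\in[0,k]$, so $\zeta^2-2\hat\alpha_h\zeta$ increases as $\zeta$ moves away from the interval. □

We can now prove the main result.

**Theorem 1.** *From a Vector Sum instance one can construct, in time $(kN)^{O(1)}$, a 0-1 ILP with relaxation $P$ and a point $x^*\in P$ such that:*

*(a) $n=150k+90$, while $m$, $\Delta$ and the numerators and denominators of $x^*$ are $(kN)^{O(1)}$;*

*(b) if the answer is yes, then $P'=\emptyset$;*

*(c) if the answer is no, then $x^*\in P'$.*

*Proof.* Take the data of Lemma 4 and put
$$K=kp_k,\qquad U_h=\tfrac14-\alpha_h+\beta_h,\qquad V_h=\tfrac14+\alpha_h+\beta_h.$$
Note that $U_h,V_h\in[0.23,0.27]$. We use $5k+3$ variables $q=(\xi,\eta,\tau,u,w)$, where $\xi,\eta,\tau$ are scalars, $u\in\mathbb R^k$ and $w\in\mathbb R^{4k}$. The point $q^*$ is given by
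$$\xi^*=\tfrac12+\varepsilon k,\qquad\eta^*=0,\qquad\tau^*=\tfrac12,\qquad u_j^*=\varepsilon/p_j,\qquad w^*=0.$$
Let $Q$ be defined by
$$(\xi-\xi^*)-K(u_j-u_j^*)+\tfrac12V_h\eta-\gamma_hw\le U_h\qquad(h\in H,\ j=0,\dots,k), \tag{7}$$
$$\eta\le2, \tag{8}$$
$$|\xi-\xi^*|,\ |\eta|,\ \|w\|_\infty\le16\min\{\tau,1-\tau\}, \tag{9}$$
$$0\le u_j\le u_j^*+16\min\{\tau,1-\tau\}\qquad(j=1,\dots,k). \tag{10}$$
For $j=0$, the term in $u$ is omitted from (7). Conditions (9) and (10) stand for $O(k)$ linear inequalities. They imply $0\le\tau\le1$, so $q^*\in Q\subseteq[-9,9]^{5k+3}$.

Each row involves at most one index $h$ and one of the numbers $u_j^*$. It can therefore be scaled to have integer entries of size $(kN)^{O(1)}$. Let $P$ and $x^*$ be obtained from $Q$ and $q^*$ by Lemma 3. Then (a) holds, and it remains to prove (b) and (c) for $Q$ and $q^*$.

*Claim 1. Every point of $Q'$ satisfies $\xi=\xi^*$, $\eta=0$ and $u\le u^*$.*

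By (9) and (10), these conditions hold on both sides of the disjunction $(\tau\le0)\vee(\tau\ge1)$.

*Claim 2. If the answer is yes, then $Q'=\emptyset$.*

Take $\zeta$ and $\lambda$ from Lemma 4(i). By the Chinese remainder theorem, there are integers $0\le\nu_j<p_j$ with $\sum_j\nu_j/p_j\equiv-\zeta\pmod1$. This sum is less than $k$, and hence at most $k-\zeta$. After adding a non-negative multiple of $p_1$ to $\nu_1$, we have
$$\sum_{j=1}^k\nu_j/p_j=k-\zeta.$$
In particular, $\nu_0:=K-\sum_{j\ge1}\nu_j$ is non-negative. Define the integer vector $c$ by $cq=\xi-\sum_{j\ge1}\nu_ju_j$. Then
$$t:=cq^*=\tfrac12+\varepsilon\zeta\in(0,1).$$

Put $\kappa=(\varepsilon\zeta)^2-\sum_h\lambda_h\beta_h>0$. The $\lambda$-averages of $U_h$ and $V_h$ are
$$U=(1-t)^2-\kappa,\qquad V=t^2-\kappa>0.$$
Summing the rows (7) with weights $\lambda_h\nu_j/K$ shows that $Q$ satisfies
$$(cq-t)+\tfrac12V\eta\le U. \tag{11}$$
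We assert that the following inequality is a split cut:
$$t(cq-t)+\tfrac12V\eta\le-\kappa. \tag{12}$$
If $cq\le0$, then by (8) its left side is at most $-t^2+V=-\kappa$. If $cq\ge1$, subtracting $(1-t)(cq-t)\ge(1-t)^2$ from (11) gives (12).

By Claim 1, any point of $Q'$ has $cq\ge t$ and $\eta=0$, and so violates (12). This proves Claim 2.

*Claim 3. If the answer is no, then for every $t\in(0,1)$ there is a vector $r$ with $r_\xi=1$, $r_\tau=0$ and $r_u=0$ such that $q^*-tr$ and $q^*+(1-t)r$ lie in $Q$.*

Put $G_h=1+\frac12V_hr_\eta-\gamma_hr_w$. For the two points, the rows (7) read
$$-tG_h\le U_h,\qquad(1-t)G_h\le U_h. \tag{13}$$
The right side of (9) equals 8, and (10) is automatic. We distinguish three cases, and in each of them (8) and (9) are immediate from the choice of $r$.

If $t<\frac14$, take $r_\eta=-8$ and $r_w=0$. Then $|G_h|=|1-4V_h|\le0.08$, which gives (13).

If $t>\frac34$, take $r_\eta=-2$ and $r_w=0$. Then $0<G_h\le0.77$ and $(1-t)G_h<0.2$, which gives (13).

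If $\frac14\le t\le\frac34$, apply Lemma 4(ii) with $\theta=t-\frac12$ to obtain $w$, and take
$$r_\eta=-\frac2t,\qquad r_w=\frac{w}{t(1-t)}.$$
The first inequality in (13) holds because
$$-tG_h=-t+V_h+\frac{\gamma_hw}{1-t}\le-0.25+0.27+0.04<U_h.$$
The second follows from (3), since
$$t\bigl(U_h-(1-t)G_h\bigr)=tU_h+(1-t)V_h-t(1-t)+\gamma_hw=\theta^2-2\alpha_h\theta+\beta_h+\gamma_hw.$$

*Claim 4. If the answer is no, then $q^*\in Q'$.*

Fix $(c,d)$ with $t=cq^*-d\in(0,1)$. We show that $q^*\in Q(c,d)$.

Changing $\eta$, or one coordinate of $w$, by $\pm1$ keeps $q^*$ in $Q$. If $c$ is non-zero on one of these coordinates, Lemma 1 applies. We may therefore assume that $c_\eta=0$ and $c_w=0$.

Suppose that $c_\xi\ne0$. Replacing $(c,d)$ by $(-c,-d-1)$ if necessary, we have $c_\xi\ge1$. The vector $r$ of Claim 3 then satisfies $cr=c_\xi\ge1$, and Lemma 1 applies again.

In the remaining case $c$ is supported on $\tau$ and $u$. Let $J=\{j:c_{u_j}\ne0\}$. Obtain $q^0$ from $q^*$ by setting $u_j=0$ for $j\in J$, and put $q^j=q^0+e_{u_j}$. Then $q^*$ is the convex combination
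$$q^*=\Bigl(1-\sum_{j\in J}u_j^*\Bigr)q^0+\sum_{j\in J}u_j^*q^j.$$
Since $Ku_j^*\le1/100$ for all $j$, the rows (7) hold whenever $\xi=\xi^*$, $\eta=0$, $w=0$ and $u\ge0$. Hence $q^j\pm e_{u_j}\in Q$, and Lemma 1 gives $q^j\in Q(c,d)$.

For the same reason, the two points obtained from $q^0$ by setting $\tau=0$ and $\tau=1$ lie in $Q$. The value of $cq$ is an integer at both, so their midpoint $q^0$ lies in $Q(c,d)$. This proves Claim 4 and the theorem. □

The reductions to Vector Sum in the following corollaries are standard; compare [1, 25].

**Corollary 1.** *For 0-1 ILPs with unary data, separation is NP-complete, and it is W[1]-complete with parameter $n$. Emptiness is NP-hard and W[1]-hard for the same instances.*

*Proof.* Membership is in Proposition 1. Multicoloured Clique asks for a clique with one vertex in each of $\ell$ given classes of a graph. It is NP-hard, and W[1]-hard with parameter $\ell$ [15]. We may assume that every two classes are joined by an edge.

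Number the vertices, and use one coordinate for each ordered pair $(i,j)$ of distinct classes. Class $i$ has a list that contains, for each of its vertices $v$, the vector with $v$ in all coordinates $(i,j)$. Each pair $i<j$ has a list that contains, for each edge $vv'$ from class $i$ to class $j$, the vector with $-v$ in coordinate $(i,j)$ and $-v'$ in coordinate $(j,i)$. All other entries are zero.

A selection sums to zero exactly when it describes a multicoloured clique. Apply Theorem 1 with $k=\ell^2$ and with $N$ the square of the number of vertices. □

In *$k$-SUM* we are given $k$ lists of $N$ integers of absolute value below $N^k$, and we seek one integer from each list so that the sum is zero.

**Corollary 2.** *If separation or emptiness can be solved in time $f(n)L^{o(n)}$ for 0-1 ILPs with unary data, then $k$-SUM can be solved in time $f'(k)N^{o(k)}$ for some function $f'$.*

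*Proof.* Replace each integer by its vector of $k$ base-$N$ digits, taken with the sign of the integer. For $l=1,\dots,k-1$, add the list of carries $\{\kappa(e_{l+1}-Ne_l):\kappa=-k,\dots,k\}$. No carry can exceed $k$ in absolute value, so this is an equivalent Vector Sum instance. It can be padded to parameters $2k$ and $3kN$. Theorem 1 gives $n=\Theta(k)$ and $L=(kN)^{O(1)}$. □

**Corollary 3.** *Fix a positive integer $C$. Subset Sum with $M$ numbers and a target, each of at most $CM$ bits, reduces in polynomial time to separation, and to emptiness, for 0-1 ILPs with unary data and $n=\Theta(M/\log M)$. Hence an $L^{o(n)}$ algorithm for either problem would solve these Subset Sum instances in time $2^{o(M)}$.*

*Proof.* Divide the numbers into $k=\lceil M/\log M\rceil$ groups of size at most $\lceil\log M\rceil$. List the at most $2M$ subset sums of each group, and subtract the target from each entry of the first list. After padding, this is a $k$-SUM instance with $N=M^{C+2}$. The previous reduction gives $L=M^{O(1)}$ and $n\log L=O(M)$. □

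**Corollary 4.** *The hardness statements of Corollaries 1–3 also hold, for 0-1 ILPs with unary data, for the separation of MIR-inequalities, for linear optimization over the split closure, and for deciding whether the split closure equals the integer hull.*

*Proof.* For non-negative variables, MIR-inequalities and split cuts define the same closure [11, 23]. An optimization algorithm must detect an empty closure. Finally, Claim 1 and Lemma 3 show that the polytopes of Theorem 1 contain no integer point, because $\xi^*\notin\mathbb Z$. □

The use of many different denominators in $x^*$ is necessary unless FPT = W[1]. If $x^*$ has a common denominator $D$, then $t$ takes fewer than $D$ values. For each of them, (1) is a mixed-integer linear program with $n+1$ integer variables. Separation then takes time $D\,f(n)L^{O(1)}$ by [20].

## 4. Systems with entries 0 and ±1

For $\Delta=1$, Proposition 1 gives an $n^{O(n)}L^{O(1)}$ algorithm, so we cannot expect W[1]-hardness. We show that the logarithmic saving in dimension of Corollary 3 is still possible, if we allow general non-negative integer variables and start from an exact cover problem.

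Writing the coefficients in binary would multiply the dimension by $\log n$ and cancel the saving. The next lemma avoids this loss for sparse rows. It is in the spirit of the detecting matrices of Lindström [22], which Knop, Pilipczuk & Wrochna [18] used to save a logarithmic factor for ILPs with few constraints. Here we must preserve the real solutions as well as the integer ones.

**Lemma 5.** *Fix a positive integer $C$, and let $n_0$ be sufficiently large. Let $Q\subseteq[-9,9]^{n_0}$ be given by a system whose integer entries have absolute value at most $n_0^C$, with at most $C\log n_0$ non-zero entries per row. In polynomial time one can construct a polytope $P$, given by a system with entries $0,\pm1$ in $\Theta(n_0)$ non-negative variables, and integral affine maps $\varphi,\psi$ with $\varphi(Q)\subseteq P$ and $\psi(P)\subseteq Q$.*

*Proof.* Add a variable $q_0$ with the equation $q_0=1$, and write each original row as $aq\le0$. Each row has at most $s=\lceil C\log n_0\rceil+1$ non-zero entries. Let $\nu$ be the least integer with $2^\nu\ge2(n_0+1)$, and put
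$$B=2^{\lfloor\nu/6\rfloor},\qquad E=2^\nu/B^2,\qquad\kappa=\lfloor B/s\rfloor.$$
For large $n_0$ we have $B\ge\kappa\ge2^{\nu/7}$.

By Chebyshev's inequality, at least three quarters of the vectors in $\mathbb F_2^\nu$ have Hamming weight within $\sqrt\nu$ of $\nu/2$. Choose distinct such vectors $S_0,\dots,S_{n_0}$.

For each $j$, choose a subspace $W_j$ with $B^2$ elements, supported within the support of $S_j$, whose non-zero vectors have weight greater than $2\sqrt\nu$. To do so, add basis vectors one at a time, each at distance greater than $2\sqrt\nu$ from the current span. This is possible for large $\nu$ because
$$B^2\sum_{i\le2\sqrt\nu}\binom\nu i<2^{\nu/2-\sqrt\nu}.$$
Adding a non-zero vector of $W_j$ to $S_j$ lowers its weight below $\nu/2-\sqrt\nu$. Hence $S_j+S_l\in W_j$ only if $l=j$.

For $z\in\mathbb F_2^\nu$, put $\chi_j(z)=(-1)^{S_j\cdot z}$ and $F(q)_z=\sum_j\chi_j(z)q_j$. The subspace $W_j^\perp$ has $B^2$ cosets, each of size $E$. Over any such coset $T$, the sum of $\chi_j\chi_l$ vanishes unless $S_j+S_l\in W_j$. Therefore
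$$\sum_{z\in T}\chi_j(z)F(q)_z=Eq_j. \tag{14}$$

*Claim. For every integer vector $a$ with $\|a\|_\infty\le B$ and at most $s$ non-zero entries, one can compute an integer vector $\hat a$ with $\|\hat a\|_\infty\le7$ and $\hat aF(q)=E\,aq$ for all $q$.*

For each $j$ with $a_j\ne0$ in turn, select $|a_j|$ distinct cosets of $W_j^\perp$. Add up their identities (14), each with the sign of $a_j$. Let $\Lambda(z)$ be the number of cosets selected so far that contain $z$. It suffices to keep $\Lambda\le7$.

At each step, select the cosets that contribute least to $\Phi=\sum_z\kappa^{\Lambda(z)}$. Together they contribute at most $\Phi/B$, so $\Phi$ grows by a factor of at most $1+\kappa/B\le1+1/s$. Initially $\Phi=2^\nu$, so at the end $\Phi\le3\cdot2^\nu$. Thus $\Lambda(z)\le7(\nu+2)/\nu<8$, which proves the claim.

Now introduce vectors of variables $q^l$ and $F^l$ for $l=0,\dots,7C$, with $q^0=q$, and impose the equations $F^l=F(q^l)$. Impose also $Eq_j^{l+1}=EBq_j^l$ for $l<7C$, using the claim to write the two sides in terms of $F^{l+1}$ and $F^l$. These equations say precisely that $q^l=B^lq$ and $F^l=B^lF(q)$.

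Since $B^{7C+1}>n_0^C$, each row can be written as $a=\sum_lB^la^l$, where the integer vectors $a^l$ satisfy the hypotheses of the claim. Replace $aq\le0$ by the equivalent row $\sum_l\hat a^lF^l\le0$. All coefficients now lie in $[-7,7]$. Using seven equal copies of each variable reduces them to $0,\pm1$.

On the feasible set, every variable $v$ has absolute value $n_0^{O(1)}\le2^{n_0}$. Replace $v$ by $v^+-v^-$, where $v^+,v^-\ge0$ and $v^-=2^{n_0}$. The constant $2^{n_0}$ is produced by a single chain $y_0=1$, $y_i'=y_i$, $y_{i+1}=y_i+y_i'$ of non-negative variables.

The final system has $\Theta(n_0)$ variables. Its solution set is the image of $Q$ under an integral affine map $\varphi$, and $\psi$ recovers $q$ by taking differences of coordinates. □

In *Logarithmic Exact Cover*, the ground set has $M=k\ell$ elements, where $\ell=\lceil\log k\rceil$. We are given at most $M^C$ subsets of size $\ell$, for a fixed constant $C$, and ask whether $k$ of them partition the ground set.

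**Theorem 2.** *Logarithmic Exact Cover reduces in polynomial time to separation, and to emptiness, for systems with entries $0,\pm1$ in $n=\Theta(M/\log M)$ non-negative integer variables, with $x^*$ written in binary. Hence an $L^{o(n)}$ algorithm for either problem on such systems would solve Logarithmic Exact Cover in time $2^{o(M)}$.*

*Proof.* Divide the ground set into $k$ blocks of $\ell$ elements. Encode a set by the vector in $\mathbb Z^k$ whose $i$th entry is its incidence vector on block $i$, read as a binary number.

Any $k$ of the sets contribute $k\ell$ powers of two in total. Writing $2^\ell-1$ as a sum of powers of two takes at least $\ell$ terms, and exactly $\ell$ only in the binary expansion. So the $k$ sets form a partition exactly when their vectors sum to $(2^\ell-1,\dots,2^\ell-1)$.

Let list $i$ consist of all the encoded sets, shifted by $-(2^\ell-1)e_i$. This is an equivalent Vector Sum instance with $N=k^{O(1)}$, and each vector has at most $\ell+1$ non-zero entries. The rows (7)–(10) of the corresponding polytope $Q$ therefore have $O(\log k)$ non-zero entries, of size $k^{O(1)}$.

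Apply Lemma 5 to $Q$, solving instances with bounded $k$ directly, and put $x^*=\varphi(q^*)$. By Lemma 2, $\psi(P')\subseteq Q'$ and $\varphi(Q')\subseteq P'$. By Claims 2 and 4 in the proof of Theorem 1, $P'$ is empty if an exact cover exists, and contains $x^*$ otherwise. Finally, $n=\Theta(k)$ and $n\log L=O(M)$. □

## 5. Conclusion

Split cuts, CG cuts, balanced split cuts and $\{0,\frac12\}$-cuts all have strongly NP-complete separation problems. They differ when the number of variables is the parameter. The last three can be separated in fixed-parameter time, whereas split cut separation is W[1]-hard even for 0-1 ILPs with unary data. Moreover, the exponent $O(n)$ in the enumeration bound $(2n\Delta)^{O(n)}$ cannot be lowered to $o(n)$ unless Subset Sum with numbers of linear length has a subexponential algorithm.

Two questions remain. Does Theorem 2 hold for 0-1 ILPs? And is separation still in W[1] when the data are written in binary?
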